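# An Upper Bound Theorem for Quadratic Programs with One Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic program with $m$ linear inequalities has at most $2^m$ directional stationary values. We show that if the Hessian has at most one negative eigenvalue, then there are at most $2\phi^m$ such values and at most $\phi^m$ locally minimum values, where $\phi=1.618\ldots$ is the golden ratio. Under the same hypothesis, local minimizers on faces of codimension $k$ take no more values than the largest number of vertices of a $k$-dimensional polytope with $m$ facets, whatever the number of variables. This bound is attained for $k\le 3$ and has the right order in $m$ for every fixed $k$. We give consequences for piecewise programs and matrix games that satisfy a corresponding eigenvalue condition.

## 1 Introduction.

Luo and Tseng [13, Lemma 3.1] proved that a quadratic function has finitely many stationary values on a polyhedron. Cui and Pang [10] extended this to several classes of piecewise programs and conjectured it for all difference-max quadratic functions. That conjecture follows from the nonsmooth Sard theorem of Bolte, Daniilidis, Lewis and Shiota [5]. The experiments that motivated [10], however, concern *how many* values there are. On this point the Luo–Tseng argument gives one value per face, hence $2^m$ for $m$ inequalities.

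The number of local minima has been studied in population genetics and evolutionary game theory, where the polyhedron is a simplex [18, 9, 8, 7, 6]. Examples with roughly $1.5^m$ local minima are known. The general upper bounds we are aware of come from Sperner's theorem and its refinements, and improve on $2^m$ only by polynomial factors. For concave objectives one can count vertices instead, and McMullen's upper bound theorem [14] gives an exponential improvement. It says that a $k$-dimensional polytope with $m$ facets has at most

$$
U(m,k)\triangleq\binom{m-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{m-1-\lfloor k/2\rfloor}{\lceil k/2\rceil-1}\tag{1}
$$

vertices. This argument fails for indefinite objectives. Their minimizers can lie on faces of any dimension, and a simplex already has $\binom mk$ faces of codimension $k$.

We prove that McMullen's numbers nevertheless bound the locally minimum values when the Hessian has one negative eigenvalue, a class of programs that is NP-hard [15]. No restriction is placed on the dimension or on the positive eigenvalues, and no nondegeneracy is assumed. For fixed $k$, the bound $\binom mk$ drops to the optimal order $m^{\lfloor k/2\rfloor}$. The total drops from $2^m$ to $\phi^m$. A dual argument bounds the remaining stationary values.

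The key point is that the stationary points of such a program are linearly ordered, and that this order behaves like a shelling of a polytope in both directions. The passage from such an order to a count follows the proofs of McMullen's theorem by Alon and Kalai [1] and Seidel [16]. We do not settle the count of locally minimum values for Hessians with several negative eigenvalues; see the question at the end of Section 4.

## 2 Quadratic Programs and Directional Stationarity.

Consider the program

$$
\underset{x\in X}{\text{minimize}}\ \ \psi(x)\triangleq\tfrac12x^TQx+c^Tx,\qquad X\triangleq\{x\in\mathbb R^n\mid Ax\le b,\ Ex=e\},\tag{2}
$$

where $Q$ is symmetric and $A$ has rows $A_{1\bullet},\dots,A_{m\bullet}$. Write $[m]=\{1,\dots,m\}$ and $L\triangleq\ker E$. Equality constraints are not counted in $m$. Our hypothesis is:

**(H)** The restriction of the form $d\mapsto d^TQd$ to $L$ has at most one negative eigenvalue.

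A point $z\in X$ is *d(irectional)-stationary* if $\psi'(z;x-z)\ge0$ for all $x\in X$. In that case $\psi(z)$ is a *d-stationary value*. Put

$$
\mathcal A(z)\triangleq\{\ell\mid A_{\ell\bullet}z=b_\ell\},\qquad F(z)\triangleq\{d\in L\mid A_{\ell\bullet}d=0\ \text{ for all }\ell\in\mathcal A(z)\}.
$$

The *codimension* of $z$ is $k(z)\triangleq\dim L-\dim F(z)$. It is the rank of the active rows, regarded as linear functions on $L$.

We call a d-stationary point $z$ *of convex type* if $Q$ is positive semidefinite on $F(z)$, and *of saddle type* otherwise. Every local minimizer is of convex type, since $z\pm\delta d\in X$ for $d\in F(z)$ and small $\delta>0$.

A family of points of $X$ is *separated* if $(z-z')^TQ(z-z')<0$ for any two of its members.

**Lemma 1.** Any family of d-stationary points with distinct values is separated. So is any family of distinct strict local minimizers.

**Proof.** For d-stationary $z$ and $z'$, the numbers $g=\nabla\psi(z)^T(z'-z)$ and $g'=\nabla\psi(z')^T(z-z')$ are nonnegative. They satisfy

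$$
g+g'=-(z-z')^TQ(z-z'),\qquad \psi(z')-\psi(z)=\tfrac12(g-g').
$$

If the pair is not separated, then $g=g'=0$ and $\psi$ is constant on the segment from $z$ to $z'$. This is impossible in both cases. $\square$

**Lemma 2.** Assume (H), and let a finite separated family with at least two members be given. There is an open convex cone $C\subset L$ such that:

(a) $\{d\in L\mid d^TQd<0\}$ is the disjoint union of $C$ and $-C$;

(b) $u^TQd<0$ for all $u,d\in C$;

(c) the family can be listed as $z^1,\dots,z^N$ with $z^j-z^i\in C$ whenever $i<j$.

**Proof.** The form takes a negative value on $L$. By (H), there are linear coordinates $(\tau,\xi,\zeta)$ on $L$, with $\tau$ scalar, in which it equals $\|\xi\|^2-\tau^2$. Take $C=\{\tau>\|\xi\|\}$. Then (a) is clear, (b) follows from the Cauchy–Schwarz inequality, and (c) holds when the family is listed by increasing $\tau$. $\square$

We need two known inequalities on pairs of sets. Part (a) below is a case of an inequality of Tuza [17]. Part (b) is the skew Bollobás theorem of Frankl [11] and Kalai [12].

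**Lemma 3.** Let $(S_i,P_i)$, $i=1,\dots,N$, be pairs of subsets of $[m]$. Suppose that $S_i\cap P_i=\emptyset$ for all $i$, and that $S_j\cap P_i\ne\emptyset$ whenever $i<j$.

(a) For $0<\lambda<1$, we have $\sum_{i=1}^N(1-\lambda)^{|S_i|}\lambda^{|P_i|}\le1$.

(b) If $|S_i|\le s$ and $|P_i|\le p$ for all $i$, then $N\le\binom{s+p}{p}$.

For (a), form a random set $R$ by including each element of $[m]$ independently with probability $1-\lambda$. The summands are the probabilities of the events $\{S_i\subseteq R,\ P_i\cap R=\emptyset\}$, which are pairwise disjoint.

## 3 Linearly Constrained Programs.

Let $\phi=(1+\sqrt5)/2$. We use (1) for all $0\le k\le m$, with the convention that a binomial coefficient with lower entry $-1$ is zero.

**Theorem 4.** Suppose that the program (2) satisfies (H).

(a) It has at most $\phi^m$ locally minimum values and at most $\phi^m$ strict local minimizers.

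(b) It has at most $2\phi^m$ d-stationary values.

(c) Its d-stationary points of convex type and codimension $k$ take at most $U(m,k)$ values. In particular, this holds for its local minimizers of codimension $k$.

(d) Its d-stationary points of saddle type and codimension $k$ take at most $U(m,m-k)$ values.

We first attach a set of constraints to each d-stationary point $z$. By the Karush–Kuhn–Tucker conditions, the linear function $d\mapsto-\nabla\psi(z)^Td$ on $L$ is a nonnegative combination of the active rows. By Carathéodory's theorem, the combination can be chosen to use rows that are linearly independent on $L$. Extend these to a basis of the span of the active rows. This gives a set $B(z)\subseteq\mathcal A(z)$ with $|B(z)|=k(z)$ and a vector $w(z)\ge0$ supported on $B(z)$ such that

$$
F(z)=\{d\in L\mid A_{\ell\bullet}d=0\ \text{ for all }\ell\in B(z)\},\qquad
\nabla\psi(z)^Td=-w(z)^TAd\quad(d\in L).\tag{3}
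$$

Define

$$
S(z)\triangleq\begin{cases}[m]\setminus B(z)&\text{if $z$ is of convex type},\\ B(z)&\text{if $z$ is of saddle type}.\end{cases}
$$

The next proposition is the main step. It splits the constraints outside $S(z)$ into two groups. One group detects all later points, and the other detects all earlier points.

**Proposition 5.** Assume (H). Let $z^1,\dots,z^N$ be a separated family of d-stationary points, all of the same type, listed as in Lemma 2. Put $S_i=S(z^i)$. Then for each $i$ there are disjoint subsets $P_i$ and $M_i$ of $[m]\setminus S_i$ such that

$$
S_j\cap P_i\ne\emptyset\quad\text{for all }j>i,\qquad\qquad S_j\cap M_i\neq\emptyset\quad\text{for all }j<i.\tag{4}
$$

**Proof.** If $N=1$, take $P_1=M_1=\emptyset$. Otherwise let $C$ be the cone of Lemma 2, and fix $i$.

• **Case 1: the points are of convex type.** The subspace $F(z^i)$ is disjoint from the open convex cone $C$. By the separation theorem, some linear function $h$ on $L$ vanishes on $F(z^i)$ and is positive on $C$. By (3), there are real numbers $y_\ell$, of either sign, with

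$$
h(d)=-\sum_{\ell\in B(z^i)}y_\ell A_{\ell\bullet}d\qquad(d\in L).
$$

Set $P_i=\{\ell\in B(z^i)\mid y_\ell>0\}$ and $M_i=\{\ell\in B(z^i)\mid y_\ell<0\}$. The constraints in $B(z^i)$ are active at $z^i$, so

$$
h(z^j-z^i)=\sum_{\ell\in B(z^i)}y_\ell\,\bigl(b_\ell-A_{\ell\bullet}z^j\bigr).
$$

Each slack on the right is nonnegative. For $j>i$ the left side is positive, so some $\ell\in P_i$ is inactive at $z^j$. Such an $\ell$ is not in $B(z^j)$, and hence belongs to $S_j$. For $j<i$ the left side is negative, and the same reasoning gives an element of $M_i\cap S_j$.

• **Case 2: the points are of saddle type.** By Lemma 2(a), there is a vector $u\in F(z^i)\cap C$. Set

$$
P_i=\{\ell\mid A_{\ell\bullet}u>0\},\qquad M_i=\{\ell\mid A_{\ell\bullet}u<0\}.
$$

Both sets are disjoint from $S_i=B(z^i)$. By (3), $\nabla\psi(z^i)^Tu=0$, and therefore

$$
w(z^j)^TAu=-\nabla\psi(z^j)^Tu=-u^TQ(z^j-z^i).
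$$

By Lemma 2(b), the right side is positive for $j>i$ and negative for $j<i$. Since $w(z^j)$ is nonnegative and supported on $S_j$, (4) follows. $\square$

The counting uses only property (4).

**Proposition 6.** For $i=1,\dots,N$, let $S_i,P_i,M_i$ be three pairwise disjoint subsets of $[m]$, and suppose that (4) holds. Then

$$
\sum_{i=1}^N(1-\rho^2)^{|S_i|}\,\rho^{\,m-|S_i|}\le1\qquad\text{for all }0<\rho<1,\tag{5}
$$

and $N\le\phi^m$. If moreover $|S_i|=m-k$ for all $i$, then $N\le U(m,k)$.

**Proof.** Apply Lemma 3(a) with $\lambda=\rho^2$ to the pairs $(S_i,P_i)$. Apply it again to the pairs $(S_i,M_i)$, taken in reverse order. This gives

$$
\sum_i(1-\rho^2)^{|S_i|}\rho^{2|P_i|}\le1,\qquad\sum_i(1-\rho^2)^{|S_i|}\rho^{2|M_i|}\le1.
$$

Since $|P_i|+|M_i|\le m-|S_i|$, we have

$$
\rho^{\,m-|S_i|}\le\rho^{|P_i|+|M_i|}\le\tfrac12\bigl(\rho^{2|P_i|}+\rho^{2|M_i|}\bigr),
$$

and (5) follows. For $\rho=1/\phi$ we have $1-\rho^2=\rho$. Every summand in (5) then equals $\phi^{-m}$, so $N\le\phi^m$.

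Now let $|S_i|=m-k$ for all $i$. Each index satisfies $|P_i|\le\lfloor k/2\rfloor$ or $|M_i|\le\lceil k/2\rceil-1$. By Lemma 3(b), applied in the given order and in reverse order respectively, the numbers of indices of these two kinds are at most

$$
\binom{m-k+\lfloor k/2\rfloor}{\lfloor k/2\rfloor}\qquad\text{and}\qquad\binom{m-k+\lceil k/2\rceil-1}{\lceil k/2\rceil-1}.
$$

Their sum is $U(m,k)$. $\square$

**Proof of Theorem 4.** Take any finite family of d-stationary points of one type with distinct values, or any finite family of strict local minimizers. It is separated by Lemma 1, so it has at most $\phi^m$ members by Propositions 5 and 6. Local minimizers are of convex type, which gives (a). Adding the bounds for the two types gives (b).

A point $z$ of codimension $k$ has $|S(z)|=m-k$ if it is of convex type, and $|S(z)|=k$ if it is of saddle type. The last assertion of Proposition 6 therefore gives (c) and (d). $\square$

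**Remark 7.** Part (b) fails if the hypothesis on $Q$ is dropped. Consider

$$
\psi(x)=\sum_{\ell=1}^m\bigl(2^\ell x_\ell-\tfrac12x_\ell^2\bigr)\qquad\text{on }\mathbb R^m_+ .
$$

Every point with $x_\ell\in\{0,2^\ell\}$ for all $\ell$ is d-stationary, and these points give $2^m$ distinct values.

### 3.1 Piecewise extensions.

Theorem 4 does not depend on the number of variables, so it passes to objectives that can be lifted to quadratic programs. Let $Y\subseteq\mathbb R^n\times\mathbb R^{n'}$ be defined by $p$ linear inequalities and any number of linear equations. Let $g$ be a convex quadratic function, and suppose that the minimum

$$
V(x)\triangleq\min_y\{g(x,y)\mid(x,y)\in Y\}\tag{6}
$$

is attained for each $x\in X$. Then $V$ is convex on $X$. A maximum of $k_1$ affine functions has this form with $p=k_1$. The function $\max(a^Tx+\alpha,0)^2$ has it with $p=1$. A sum of such functions has it with the sum of the corresponding numbers $p$.

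**Proposition 8.** Let $X$ be as in (2), let $V$ be as in (6), and let

$$
\psi(x)=q_0(x)+V(x)-\max_{1\le j\le k_2}q_j(x),
$$

where the $q_j$ are quadratic. Suppose that the Hessian of each $q_0-q_j$ satisfies (H). Then $\psi$ has at most $2k_2\phi^{m+p}$ d-stationary values and at most $k_2\phi^{m+p}$ locally minimum values on $X$.

**Proof.** Let $\bar x$ be d-stationary, let $j$ attain the maximum at $\bar x$, and put $q=q_0-q_j$. The function $q+V$ majorizes $\psi$ and agrees with it at $\bar x$. So $\bar x$ is d-stationary for $q+V$; this is the reduction in [10, Lemma 1]. By convexity, $\bar x$ minimizes $\nabla q(\bar x)^Tx+V(x)$ on $X$.

Let $\bar y$ attain (6) at $\bar x$. Then $(\bar x,\bar y)$ minimizes $\nabla q(\bar x)^Tx+g(x,y)$ on the polyhedron $\{(x,y)\in Y\mid x\in X\}$. It is therefore d-stationary there for $q(x)+g(x,y)$, with value $\psi(\bar x)$. Since $q(x)+g(x,y)\ge\psi(x)$ on this polyhedron, a local minimizer $\bar x$ lifts to a local minimizer.

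The lifted program has $m+p$ inequalities. It satisfies (H), because neither adding a positive semidefinite form nor restricting to a subspace increases the number of negative eigenvalues. Apply Theorem 4 for each $j$. $\square$

## 4 Programs with Many Locally Minimum Values.

The examples below are deformed products of polygons [2] whose vertices project onto a parabola. They are close to the folding construction of Ben-Tal and Nemirovski [4] and to the construction of Bach, Disser, Huiberts and Mosis [3]. We give the details because the exact number of constraints matters here.

**Proposition 9.** Let $N_1,\dots,N_J\ge2$ be integers, with $N_2,\dots,N_J$ even. Put

$$
m=\sum_{j=1}^JN_j,\qquad k=2J-|\{j\mid N_j=2\}|.
$$

There is a program (2) with $m$ inequalities that satisfies (H) and has at least $N_1\cdots N_J$ strict local minimizers of codimension $k$, with distinct values.

**Proof.** For $u\in(0,1)$, define $\tau_i(u)=i-1+u$ for odd $i$ and $\tau_i(u)=i-u$ for even $i$. Then $0<\tau_1<\dots<\tau_N<N$ for every $N$. Let $\Pi_N(u)$ be the convex hull, in the $(t,\chi)$-plane, of the $N$ points $(\tau_i,\ \tau_i^2-u^2)$. By strict convexity of $t^2$,

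$$
\chi+u^2-t^2\ge0\quad\text{on }\Pi_N(u),\text{ with equality exactly at these $N$ points}.\tag{7}
$$

For $N\ge3$, the polygon $\Pi_N(u)$ is described by the $N$ inequalities

$$
\begin{aligned}
\chi+u^2&\ge(\tau_i+\tau_{i+1})\,t-\tau_i\tau_{i+1},\qquad i=1,\dots,N-1,\\
\chi+u^2&\le(\tau_1+\tau_N)\,t-\tau_1\tau_N .
\end{aligned}
$$

The segment $\Pi_2(u)$ is described by the two inequalities $\tau_1\le t\le\tau_2$ and the equation $\chi+u^2=(\tau_1+\tau_2)t-\tau_1\tau_2$.

If $i$ and $i'$ have opposite parity, then $\tau_i+\tau_{i'}$ is constant and $u^2+\tau_i\tau_{i'}$ is affine in $u$. For even $N$, these descriptions are therefore linear jointly in $(u,t,\chi)$.

Fix $u_0=1/2$, and define $X$ in the variables $(u_j,\chi_j)_{j=1}^J$ by the constraints describing

$$
(N_ju_j,\chi_j)\in\Pi_{N_j}(u_{j-1}),\qquad j=1,\dots,J.
$$

By induction, they force $u_j\in(0,1)$ for all $j$. Since $u_0$ is constant, $N_1$ need not be even. Thus $X$ is a polytope given by $m$ inequalities and one equation for each $N_j=2$, and $\dim L=k$.

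Let $\kappa_1=1$ and $\kappa_{j+1}=\kappa_jN_j^2$, and put

$$
\psi_0\triangleq\sum_{j=1}^J\kappa_j\bigl(\chi_j+u_{j-1}^2-N_j^2u_j^2\bigr)
=\tfrac14+\sum_{j=1}^J\kappa_j\chi_j-\kappa_{J+1}u_J^2 .
$$

This function is concave and its Hessian has rank one. By (7), it is nonnegative on $X$ and has exactly $N_1\cdots N_J$ zeros. Each zero is determined by its active constraints, one block at a time. It is therefore a vertex and has codimension $k$.

At a zero $z$, the derivative of $\psi_0$ in each nonzero feasible direction is positive. Otherwise concavity and nonnegativity would produce a segment of zeros. The feasible directions of unit length form a compact set, so this property survives adding a sufficiently small linear function to $\psi_0$. Each zero thus remains a strict local minimizer. A generic choice of the linear function makes their values distinct. $\square$

Let $\nu(m,k)$ be the largest number of values taken by local minimizers of codimension $k$, over all programs (2) with $m$ inequalities that satisfy (H). Let $\nu(m)$ be the largest total number of locally minimum values over the same programs.

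**Corollary 10.** The following statements hold.

(a) For $k\in\{1,2,3\}$ and $m\ge k+2$, we have $\nu(m,k)=U(m,k)$. These numbers are $2$, $m$ and $2m-4$, respectively.

(b) For each fixed $k$, we have $\nu(m,k)=\Theta(m^{\lfloor k/2\rfloor})$ as $m\to\infty$.

(c) For $m\ge2$, we have $2^{\lfloor m/2\rfloor}\le\nu(m)\le\phi^m$.

**Proof.** The upper bounds follow from Theorem 4. For the lower bounds, apply Proposition 9, adding inactive inequalities where necessary.

For (a), use the sequences $(2)$, $(m)$ and $(m-2,2)$. In (b), the cases $k\le1$ are immediate. For $k\ge2$, use $\lfloor k/2\rfloor$ even numbers, each equal to $m/\lfloor k/2\rfloor-O(1)$, followed by a $2$ if $k$ is odd. For (c), take every $N_j=2$. $\square$

The exponential growth rate of $\nu(m)$ thus lies between $\sqrt2$ and $\phi$; we have not determined it. Our upper bound uses the fact that the negative vectors form two convex cones, which fails when there are two negative eigenvalues. The following remains open here.

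**Question.** Is there a constant $\gamma<2$ such that every quadratic program with $m$ linear inequalities has $O(\gamma^m)$ locally minimum values? Can one take $\gamma=\phi$?

## 5 Applications of Results.

### 5.1 Linear multiplicative programs.

The product of two linear functions can be written as

$$
(a^Tx)(a'^Tx)=\tfrac14\bigl((a+a')^Tx\bigr)^2-\tfrac14\bigl((a-a')^Tx\bigr)^2 .
$$

Hence (H) holds when the objective is a convex quadratic function plus a product of two affine functions. Every such program has at most $\phi^m$ locally minimum values and at most $2\phi^m$ d-stationary values.

### 5.2 Two-stage stochastic quadratic programs.

Consider the following case of the model in [10, Section 5.2], with scenario probabilities $p_1,\dots,p_S>0$:

$$
\underset{Ax\le b}{\text{minimize}}\ \ \tfrac12x^TPx+c^Tx+\sum_{s=1}^Sp_s\min_y\bigl\{\tfrac12y^TQ_sy+f_s^Ty\ \big|\ D_sy+C_sx\ge\xi_s\bigr\}.
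$$

Assume that $P$ has at most one negative eigenvalue and that each $Q_s$ is positive semidefinite. Assume also that the recourse problems have optimal solutions for every feasible $x$. The expected recourse then has the form (6). If $M$ is the total number of inequalities in the first stage and all scenarios, Proposition 8 gives at most $2\phi^M$ d-stationary values and at most $\phi^M$ locally minimum values.

### 5.3 Evolutionarily stable strategies.

Case 1 of Proposition 5 does not use stationarity or the multipliers $w(z)$. It needs only a separated family of feasible points $z$ at which $Q$ is positive semidefinite on $F(z)$. It therefore applies to games that have no objective function.

Let $G$ be a real $m\times m$ payoff matrix, not necessarily symmetric, and let $X$ be the standard simplex. A point $z\in X$ is an *evolutionarily stable strategy* (ESS) if, for every $x\in X\setminus\{z\}$, we have $x^TGz\le z^TGz$, and equality implies $x^TGx<z^TGx$.

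**Proposition 11.** Suppose that the form $d\mapsto d^TGd$ has at most one positive eigenvalue on $L=\{d\mid\sum_\ell d_\ell=0\}$. Then $G$ has at most $\phi^m$ ESSs, and at most $U(m,k)$ ESSs with exactly $k$ zero coordinates.

**Proof.** Put $Q=-\tfrac12(G+G^T)$, which satisfies (H). For distinct ESSs $z$ and $z'$,

$$
(z-z')^TG(z-z')=\bigl(z^TGz-z'^TGz\bigr)+\bigl(z'^TGz'-z^TGz'\bigr).
$$

Both terms on the right are nonnegative. If the first were zero, the stability of $z$ would make the second negative. So the sum is positive, and the ESSs form a separated family.

Let $z$ be an ESS and let $0\ne d\in F(z)$. The points $z\pm\delta d$ are feasible for small $\delta>0$, so the first ESS condition gives $d^TGz=0$. The second then gives $d^TGd<0$. Thus $Q$ is positive definite on $F(z)$.

The active rows at $z$ are linearly independent on $L$, so we may take $B(z)=\{\ell\mid z_\ell=0\}$. Case 1 of Proposition 5 and Proposition 6 complete the proof. $\square$
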